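# LEARNING THROUGH A COMMON CURRICULUM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In Pęski's model of learning, an informative theory ensures correct predictions along some sequence of instances, and the sequence may depend on the theory. We ask what can be guaranteed when the sequence must be fixed before the theory is known. We show that the best guaranteed frequency of correct predictions is always one of the numbers $1,\frac34,\frac23,\frac58,\dots$, or their limit $\frac12$. It equals $\frac12+\frac1{2\kappa}$, where $\kappa$ is the number of sequences needed to learn all informative theories, and it is attained by a learning rule that does not know the theory. We characterize $\kappa$ in tight languages and in languages whose instances are tuples of objects. In the latter case, the existence of sufficient data is governed by the amenability of the symmetry group.

## 1. INTRODUCTION

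Data are often collected before anyone knows which theory will be used to interpret them. A survey designer, for example, fixes her questions before she knows how the respondents reason. Questions that suit one theory may be useless for another.

Consider a consumer who chooses between two goods listed one after the other. One theory says that her mistakes always favor the good listed first. Another says that they always favor the good listed last. If the designer knows which goods dominate which, each theory allows almost perfect predictions on a suitable questionnaire. However, on any single questionnaire, one of the two theories cannot guarantee more than three correct predictions out of four.

We study this problem in the model of Pęski (n.d.). An agent observes a sequence of instances and predicts their outcomes. She knows that the outcomes obey a theory stated in some language. The theory is *informative* if, along some sequence, it allows her to make a vanishing fraction of mistakes. Pęski constructs sequences that work for all informative theories when the language has enough highly symmetric finite sets. His theorem on induction takes the existence of such *sufficient data* as a hypothesis. We ask when sufficient data exist, and how much is lost when they do not.

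Define the *value* of a language as the best frequency of correct predictions that one sequence guarantees under all informative theories. Let $\kappa$ be the least number of sequences such that every informative theory can be learned along one of them. We have three results.

(1) The value equals $\frac12+\frac1{2\kappa}$ (Theorem 1). Thus, no sequence does better than dividing the time equally among $\kappa$ specialized ones. Any guarantee above $\frac34$ can be improved to $1$. The value is attained by a single learning rule, and the result requires neither a finite nor a tight language.

(2) In a tight language, $\kappa$ is finite and can be read from the generic sets (Theorem 2). It can exceed $1$, so sufficient data may fail to exist even when the language is finite, complete, transitive, and tight.

(3) Suppose that instances are tuples of objects, and no object is pinned down by finitely many others. Then $\kappa$ is the least number of classes within which a random symmetry can make instances indistinguishable (Theorem 3). Sufficient data exist for all types of tuples if and only if the symmetry group of the objects is amenable.

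Sections 2 and 3 describe the model, and Section 4 gives examples. Sections 5, 6, and 7 present the three results. Section 8 applies them to the examples. Related work is discussed in Section 9, and the longer proofs are in the appendices.

## 2. LANGUAGE

Let $X$ be a countably infinite set of instances. Outcomes are binary, and a *state* is a map $\theta:X\to\{0,1\}$. A *language* $\mathcal L$ is a set of relations on $X$ that includes equality. A *pattern* is a universally quantified Boolean combination of relations from $\mathcal L$ and statements $\theta(x)=0$, $\theta(x)=1$. A *theory* $T$ is a set of patterns, and $\mathcal M(T)$ is the set of states that satisfy them. We consider only theories with $\mathcal M(T)\neq\varnothing$. For a non-empty finite $A\subseteq X$, let $\mathcal M(T;A)$ be the set of restrictions of these states to $A$, and let
$$\mathcal E(T;A)=\frac1{|A|}\log_2|\mathcal M(T;A)|.$$

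Two tuples of instances are *analogous* if their corresponding entries satisfy the same relations. Throughout, we assume that the language is

- *complete*: if two tuples are analogous, every one-instance extension of the first is analogous to some extension of the second;
- *transitive*: any two instances are analogous;
- *explicit*: each analogy class of tuples is defined by one Boolean combination of relations.

The first two assumptions are Pęski's. The third holds in every finite language. It can always be arranged by adding a relation for each analogy class, which does not change the analogies.

Let $G$ be the group of *symmetries*, that is, of automorphisms of $(X,\mathcal L)$. By the back-and-forth argument, two tuples are analogous if and only if a symmetry maps one to the other. A *copy* of a set $A$ is a set $gA$ with $g\in G$. Every finite set has a copy disjoint from any given finite set (Pęski, Lemma 10).

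The sets $\mathcal M(T)$ are exactly the non-empty, closed, $G$-invariant subsets of $\{0,1\}^X$. Indeed, such a subset is determined by the finite configurations that it omits. In an explicit language, one pattern forbids a configuration on a whole analogy class. In particular, any two theories have a *disjunction* $T\vee T'$, whose set of states is $\mathcal M(T)\cup\mathcal M(T')$.

## 3. LEARNING

An *instance process* is a sequence $\bar x=(x_1,x_2,\dots)$ of distinct instances. We write $A_t=\{x_1,\dots,x_t\}$. A *learning rule* $\pi$ makes a possibly random prediction of $\theta(x_t)$ from $x_t$ and the past instances and outcomes. Let $U_t(\pi,\bar x,\theta)$ be the expected fraction of correct predictions in the first $t$ periods, and let
$$u(\pi,\bar x,T)=\liminf_{t\to\infty}\ \inf_{\theta\in\mathcal M(T)}U_t(\pi,\bar x,\theta).$$
Theory $T$ is *learnable along* $\bar x$ if $u(\pi,\bar x,T)=1$ for some $\pi$. It is *informative* if it is learnable along some process.

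**Definition 1.** *The* value *of the language is*
$$v(\mathcal L)=\sup_{\bar x}\ \inf_{T\text{ informative}}\ \sup_\pi\ u(\pi,\bar x,T).$$
*The* curriculum number *$\kappa(\mathcal L)$ is the least number of processes such that each informative theory is learnable along at least one of them. If no finite number suffices, then $\kappa(\mathcal L)=\infty$.*

A class of processes satisfies the *sufficient data condition* if each informative theory has a rule that earns payoff $1$ along all processes in the class. A non-empty class of this kind exists if and only if $\kappa=1$.

## 4. EXAMPLES

The claims that are not proved here are verified in Section 8.

4.1. **Consumer's choices with dominance.** Let $B$ be a set of goods that is partially ordered by dominance. We take $B$ to be the countable homogeneous partial order that contains all finite partial orders. An instance is an ordered pair $(a,b)$ of distinct goods, neither of which dominates the other. The language has binary relations saying that the $i$th good of one instance equals, or dominates, the $j$th good of another. Let $\theta(a,b)=1$ if the consumer chooses $a$.

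A *ranking* is a linear order $\succ$ that extends dominance. Consider two theories:

- $T_{\text{last}}$: for some ranking, $\theta(a,b)=1$ only if $a\succ b$;
- $T_{\text{first}}$: for some ranking, $\theta(a,b)=0$ only if $b\succ a$.

Both sets of states are invariant, and they are closed because the set of rankings is compact.

Take goods $a_1,b_1,\dots,a_n,b_n$ whose only comparabilities are that $b_j$ dominates $a_i$ for $i\ne j$. This is the standard example of Dushnik and Miller (1941). A ranking has $a_i\succ b_i$ for at most one $i$, since otherwise $a_i\succ b_i\succ a_j\succ b_j\succ a_i$. Under $T_{\text{last}}$, an agent who predicts $0$ therefore errs at most once on the $n$ instances $(a_i,b_i)$. So $T_{\text{last}}$ is informative, and by symmetry so is $T_{\text{first}}$.

Now fix a process and a ranking. Under $T_{\text{last}}$, Nature may toss a coin on every instance with $a\succ b$ and choose $0$ elsewhere. Under $T_{\text{first}}$, she may toss coins on the other instances and choose $1$ elsewhere. One of the two kinds makes up at least half of $A_t$ for infinitely many $t$. Hence $v\le\frac34$. We show that $\kappa=2$ and $v=\frac34$.

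4.2. **Ordered goods.** Let the instances be the increasing $d$-tuples of rational numbers, and let the language compare their coordinates. We show that $\kappa=1$, although Pęski's construction of sufficient data does not apply.

4.3. **Circle.** Let the instances be the $d$-tuples of distinct points of $\mathbb Q/\mathbb Z$ that are listed in counterclockwise order. For example, an instance may be a daily timetable of $d$ events. The language is finite, and it describes equalities and the cyclic order among the coordinates of instances. We show that $\kappa=d$, and that the language is tight for $d=2$.

4.4. **Free group.** Let $X$ be the free group on generators $a_1,a_2,\dots$, with one relation $\{(x,xg):x\in X\}$ for each $g\in X$. We show that $\kappa=\infty$. No common process guarantees more than a coin toss does.

## 5. CHARACTERIZATION OF THE VALUE

5.1. **Negligible families.** A *family* $\mathcal F$ is a non-empty collection of finite subsets of $X$ that is closed under taking subsets and copies. For a non-empty finite $A$, let
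$$\delta(\mathcal F;A)=\max\left\{\frac{|D|}{|A|}:D\subseteq A,\ D\in\mathcal F\right\}.$$
The family is *negligible* if $\inf_A\delta(\mathcal F;A)=0$.

Each theory $T$ gives the family $\mathcal S(T)$ of finite sets $D$ on which it imposes no restriction, $\mathcal M(T;D)=\{0,1\}^D$. Each family gives a theory $T_{\mathcal F}$, which says that all finite subsets of $\theta^{-1}(1)$ belong to $\mathcal F$. Notice that $\mathcal S(T_{\mathcal F})=\mathcal F$, and that $T_{\mathcal F}\vee T_{\mathcal F'}$ has the same states as $T_{\mathcal F\cup\mathcal F'}$.

The proofs of the lemmas in this section are in Appendix A.

**Lemma 1.**

*(a) Theory $T$ is informative if and only if $\mathcal S(T)$ is negligible.*

*(b) If $T$ is learnable along $\bar x$, then $\delta(\mathcal S(T);A_t)\to0$.*

*(c) For all $\mathcal F$, $\pi$, and $\bar x$, we have $u(\pi,\bar x,T_{\mathcal F})\le1-\frac12\limsup_t\delta(\mathcal F;A_t)$.*

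*(d) If two theories are learnable along $\bar x$, so is their disjunction.*

Say that two negligible families *conflict* if their union is not negligible. By parts (a) and (d),
$$\text{if there are } m \text{ pairwise conflicting negligible families, then }\kappa\ge m.\tag{5.1}$$

5.2. **Value and curriculum number.** The following is our main result. We use the convention $1/\infty=0$.

**Theorem 1.** *In every complete, transitive, and explicit language,*
$$v(\mathcal L)=\frac12+\frac1{2\kappa(\mathcal L)}.$$
*There are a process $\bar x^*$ and a rule $\pi^*$ such that $u(\pi^*,\bar x^*,T)\ge v(\mathcal L)$ for all informative $T$. If $\kappa(\mathcal L)$ is finite, it is the largest number of informative theories no two of which have an informative disjunction.*

By the examples of Sections 4.3 and 4.4, every value allowed by the formula occurs.

The difficulty is to extract finitely many good processes from one that is only slightly better than chance. There may be uncountably many informative theories, and each could make use of a different part of the process.

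We first reduce the problem to countably many families. Fix finite sets $X_1\subseteq X_2\subseteq\cdots$ with union $X$, and define
$$\mathcal F^k=\{D\text{ finite}:D\cap gX_k\in\mathcal F\text{ for all }g\in G\}.$$
These are families, and $\mathcal F^1\supseteq\mathcal F^2\supseteq\dots\supseteq\mathcal F$. The family $\mathcal F^k$ depends only on which subsets of $X_k$ belong to $\mathcal F$. Hence only countably many families have this form. They need not be negligible when $\mathcal F$ is, but they obey the same bounds in the limit.

**Lemma 2.** *Let $(B_n)$ be a sequence of non-empty finite sets with $\limsup_n\delta(\mathcal F;B_n)\le\alpha$ for all negligible $\mathcal F$. Then $\lim_k\limsup_n\delta(\mathcal F^k;B_n)\le\alpha$ for all negligible $\mathcal F$.*

Say that a sequence $(P_n)$ of non-empty finite sets *serves* $\mathcal F$ if
$$\lim_k\limsup_n\delta(\mathcal F^k;P_n)=0.$$
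The next lemma is the main step.

**Lemma 3.** *Let $\beta>0$, and suppose that $\limsup_n\delta(\mathcal F;B_n)\le1-\beta$ for all negligible $\mathcal F$. Then, for some $m\le1/\beta$, there are $m$ sequences such that each negligible family is served by one of them. Moreover, there are $m$ pairwise conflicting negligible families.*

The idea is that each negligible family is sparse on a part of $B_n$ of relative size at least $\beta$. If the parts of two families overlap, the overlap shows that the union of the families is negligible. The overlap must then itself have relative size at least $\beta$. This forces the parts to cluster around at most $1/\beta$ disjoint pieces.

**Lemma 4.** *Suppose that each negligible family is served by one of $m$ sequences. Then $\kappa\le m$, and there are $\bar x^*$ and $\pi^*$ with $u(\pi^*,\bar x^*,T)\ge\frac12+\frac1{2m}$ for all informative $T$.*

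*Proof of Theorem 1.* Let $\beta>0$, and suppose that some process satisfies $\sup_\pi u(\pi,\bar x,T)\ge\frac12(1+\beta)$ for all informative $T$. By Lemma 1(a) and (c), we have $\limsup_t\delta(\mathcal F;A_t)\le1-\beta$ for all negligible $\mathcal F$. Lemmas 3 and 4 give $\kappa\le1/\beta$. This proves $v\le\frac12+\frac1{2\kappa}$. If $\kappa=\infty$, tossing a coin attains the bound.

Suppose that $\kappa$ is finite, and take $\kappa$ processes as in Definition 1. For each of them, take a copy of its first $n$ instances, so that the copies are disjoint. Let $B_n$ be their union. If $\mathcal F$ is negligible, then $T_{\mathcal F}$ is learnable along one of the processes, and Lemma 1(b) gives $\limsup_n\delta(\mathcal F;B_n)\le1-1/\kappa$. Lemma 3 yields $m\le\kappa$ sequences. Lemma 4 shows that $m=\kappa$ and provides $\bar x^*$ and $\pi^*$.

The conflicting families of Lemma 3 give $\kappa$ informative theories with pairwise uninformative disjunctions. By Lemma 1(d), there cannot be more. □

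**Corollary 1.** *A non-empty class of processes satisfies the sufficient data condition if and only if $v(\mathcal L)>\frac34$.*

5.3. **Universal learning rule.** Pęski's Theorem 3 says that, in a finite and tight language, one rule learns all informative theories from sufficient data. For a single process, or countably many, neither assumption is needed.

**Corollary 2.** *If a countable class of processes satisfies the sufficient data condition, there is a rule $\pi^*$ such that $u(\pi^*,\bar x,T)=1$ for all $\bar x$ in the class and all informative $T$.*

The proof is in Appendix A.6.

## 6. TIGHT LANGUAGES

We recall Pęski's definitions. A finite set $S$ is *$\varepsilon$-generic in* a non-empty finite set $A$ if every $D\subseteq A$ with $|D|\ge\varepsilon|A|$ contains a copy of $S$. It is *generic* if, for each $\varepsilon>0$, it is $\varepsilon$-generic in some $A$. The language is *tight*, with constant $\rho>0$, if every finite $A$ has a generic subset with at least $\rho|A|$ elements.

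Say that two generic sets are *compatible* if some generic set contains copies of both.

**Theorem 2.** *In a tight language with constant $\rho$, the curriculum number is the largest number of pairwise incompatible generic sets, and it is at most $1/\rho$. In particular, $v(\mathcal L)\ge\frac12(1+\rho)$.*

The proof is in Appendix B. Thus, tightness ensures that a common process beats chance. Sufficient data exist exactly when all generic sets are compatible.

## 7. TUPLE LANGUAGES

Let $B$ be a countably infinite set of *objects*. Let $\Gamma$ be the automorphism group of a homogeneous relational structure on $B$, that is, of a complete but not necessarily transitive language. Assume that there is *no algebraicity*: for each finite $V\subseteq B$, the subgroup that fixes $V$ pointwise has only infinite orbits outside $V$.

Let $X$ be a $\Gamma$-orbit of $d$-tuples of distinct objects, where $d\ge1$. A *tuple language* is an explicit language on $X$ in which two tuples of instances are analogous exactly when an element of $\Gamma$ maps one to the other. Such a language is complete and transitive. Pęski's languages for Netflix and for the consumer's choices are tuple languages, as are the examples of Sections 4.1–4.3.

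In this section, all distributions are finitely supported. For a distribution $\mu$ on $\Gamma$ and an instance $x$, let $\mu x$ be the distribution of $\gamma x$ when $\gamma$ is drawn from $\mu$.

**Definition 2.** *The* mixing number *$\tau$ is the least number of colors in a coloring of $X$ with the following property: for each finite $A\subseteq X$ and each $\varepsilon>0$, there is $\mu$ such that*
$$\|\mu x-\mu x'\|_1\le\varepsilon\quad\text{for all }x,x'\in A\text{ of the same color}.$$
*If there is no such finite coloring, then $\tau=\infty$.*

*A set $E\subseteq X$ is* absorbing *if, for each $\varepsilon>0$, there is a distribution $w$ on $X$ with $w(\gamma E)\ge1-\varepsilon$ for all $\gamma\in\Gamma$.*

For example, in Section 4.1, fix a ranking. The pairs with $b\succ a$ form an absorbing set, and so do the pairs with $a\succ b$.

**Theorem 3.** *In a tuple language, the following are equal: the curriculum number, the mixing number, and the supremum of the numbers of pairwise disjoint absorbing sets.*

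The last two quantities do not refer to theories or to learning. A coloring certifies an upper bound on $\kappa$, and absorbing sets certify a lower bound.

Equip $\Gamma$ and its subgroups with the topology of pointwise convergence. A topological group is *amenable* if each of its continuous affine actions on a non-empty compact convex subset of a locally convex space has a fixed point.

**Corollary 3.** *If an amenable subgroup of $\Gamma$ has $m$ orbits on $X$, then $\kappa\le m$. All tuple languages over $(B,\Gamma)$ have $\kappa=1$ if and only if $\Gamma$ is amenable.*

The proofs are in Appendix C.

## 8. CURRICULUM NUMBERS OF LANGUAGES

8.1. **Consumer's choices with dominance.** Choose a ranking that makes $B$ the homogeneous structure containing all finite partial orders with a linear extension. Its automorphism group is extremely amenable, and hence amenable (Kechris, Pestov, and Todorcevic (2005), Section 6). This subgroup has two orbits on $X$, given by $a\succ b$ and $b\succ a$. So $\kappa\le2$ by Corollary 3. Since $v\le\frac34$, we have $\kappa=2$.

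8.2. **Ordered goods.** The automorphism group of $(\mathbb Q,<)$ is extremely amenable (Pestov (1998)), so $\kappa=1$.

Pęski's Theorem 2 needs arbitrarily large *local* sets, that is, finite sets on which the restricted language is complete. Here, every local set is a singleton. Indeed, the automorphisms of a local set act transitively on it. Each of them induces an increasing permutation of the finitely many rationals involved, and so is the identity.

8.3. **Circle.** Cut the circle at an irrational point to obtain a linear order isomorphic to $(\mathbb Q,<)$. Its automorphisms form an amenable subgroup of $\Gamma$ with $d$ orbits $E_1,\dots,E_d$ on $X$. The orbit $E_i$ consists of the tuples whose $i$th coordinate is the smallest. So $\kappa\le d$.

Each $E_i$ is absorbing. Take $N$ disjoint short arcs, and in each place a tuple whose $i$th coordinate comes first within the arc. Wherever the circle is cut, the $i$th coordinate is the smallest in all but at most one of these tuples. Their uniform distribution therefore gives probability at least $1-1/N$ to each $\gamma E_i$. By Theorem 3, $\kappa=d$.

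Let $d=2$. We use Theorem 1.3 of Bradač et al. (2025): if an ordered graph $S$ has no monotone path with two edges, then for each $\varepsilon>0$ there is an ordered graph in which every subgraph with at least an $\varepsilon$-fraction of the edges contains $S$. Such a graph $S$ is thus a generic set when its edges are all read upward, or all read downward.

At least half of the instances in any finite $A$ point in the same direction. Color the points red or blue at random, and keep those of these instances whose first point is red and whose second point is blue. They contain no monotone path with two edges, and their expected number is at least $|A|/8$. Hence the language is tight with $\rho=\frac18$, and yet it has no sufficient data.

8.4. **Free group.** We adapt Example 3.2 of Banakh (2012). The symmetries are the left translations. Let $E_i$ be the set of reduced words that end in $a_i$ or $a_i^{-1}$. Let $\mathcal F_i$ consist of the finite subsets of translates of $X\setminus E_i$. Each translate of $\{a_i,a_i^2,\dots,a_i^N\}$ has at most one element outside $E_i$, so $\mathcal F_i$ is negligible. The sets $E_i$ are disjoint, so $\delta(\mathcal F_i\cup\mathcal F_j;A)\ge\frac12$ for all $A$ and $i\ne j$. By (5.1), $\kappa=\infty$.

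8.5. **The role of algebraicity.** Theorem 3 can fail when there is algebraicity. Let $X=B$ be the connected tree in which each vertex has one parent and countably many children. Let $\Gamma$ be its group of parent-preserving automorphisms, and let the language have one relation for each orbit of tuples.

Here $\tau=1$. A finite set $A$ lies within $h$ generations below some vertex $r$. Fix a rooted $|A|$-ary subtree. Choose one of its first $L$ levels uniformly, and map $r$ to a uniform vertex of that level. Map the paths from $r$ to $A$ into the subtree by uniformly random injections of children, and extend the map to an element of $\Gamma$. Then $\|\mu x-\mu x'\|_1\le2h/L$ for all $x,x'\in A$.

On the other hand, $\kappa\ge2$. The antichains form a negligible family, and so do the sets that contain no two siblings. In a finite set $A$, the members with no proper descendant in $A$ form an antichain. For each other member, choose a nearest proper descendant in $A$. These descendants are distinct, and no two are siblings. One of the two resulting sets has at least $|A|/2$ elements, so the families conflict.

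## 9. REVIEW OF LITERATURE

The model is due to Pęski (n.d.), and Lemma 1(a) is a version of his entropy characterization of informative theories. His Theorem 2 is a sufficient condition for the existence of sufficient data. Our results give necessary and sufficient conditions, and they determine the loss when the conditions fail.

The influence of the order of instances on the number of mistakes is studied, for one class of states at a time, by Ben-David, Kushilevitz, and Mansour (1997). Here, one order must serve all the informative theories of a language. Our learning rules are assembled from the halving algorithm (Littlestone (1988)) and exponential weights (Cesa-Bianchi and Lugosi (2006)). The discrete list in Theorem 1 recalls the entropies $1-1/r$ of hereditary graph properties (Alekseev (1992), Bollobás and Thomason (1997)). That result concerns the theories of one language, whereas Theorem 1 concerns all languages.

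The closest mathematical work is on amenability. Suppose that a group acts on itself and $\mathcal F$ is generated by the translates of one set. Then $\inf_A\delta(\mathcal F;A)$ is a density studied by Solecki (2005) and Banakh (2012). It is subadditive on amenable groups, but not on free groups. Kennedy, Raum, and Salomon (2022) show that a discrete group is non-amenable exactly when it splits into two strongly completely syndetic sets. Absorbing sets are the analogue of their notion. The proof of Lemma 7 is the classical construction of a boundary from a minimal compact convex set (see Glasner (1976)).

The condition $\tau=1$ is a form of the convex Ramsey property of Moore (2013) and Tsankov, and it is related to the Liouville property in Schneider and Thom (2020). The connection between this condition and amenability is theirs. What Theorem 3 adds is the equality with the curriculum number, for any number of colors. One obstacle is that instances cannot be repeated, so distributions must be replaced by sets. We do this by thinning a blow-up, an idea familiar from relative Turán problems (Reiher, Rödl, Sales, and Schacht (2025)).

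## REFERENCES

Alekseev, V. E. (1992): "Range of Values of Entropy of Hereditary Classes of Graphs," *Diskretnaya Matematika*, 4, 148–157.

Banakh, T. (2012): "The Solecki Submeasures and Densities on Groups," arXiv:1211.0717.

Ben-David, S., E. Kushilevitz, and Y. Mansour (1997): "Online Learning versus Offline Learning," *Machine Learning*, 29, 45–63.

Bollobás, B., and A. Thomason (1997): "Hereditary and Monotone Properties of Graphs," in *The Mathematics of Paul Erdős II*, 70–78. Springer.

Bradač, D., L. Gishboliner, F. Illingworth, O. Janzer, A. Ranganathan, L. Versteegen, and E. Williams (2025): "Palettes Determine Relative Turán Densities for Ordered Graphs," arXiv:2511.21571.

Cesa-Bianchi, N., and G. Lugosi (2006): *Prediction, Learning, and Games*. Cambridge University Press.

Choquet, G. (1969): *Lectures on Analysis*, vol. II. Benjamin.

Dushnik, B., and E. W. Miller (1941): "Partially Ordered Sets," *American Journal of Mathematics*, 63, 600–610.

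Glasner, S. (1976): *Proximal Flows*. Springer.

Kechris, A. S., V. G. Pestov, and S. Todorcevic (2005): "Fraïssé Limits, Ramsey Theory, and Topological Dynamics of Automorphism Groups," *Geometric and Functional Analysis*, 15, 106–189.

Kennedy, M., S. Raum, and G. Salomon (2022): "Amenability, Proximality and Higher-Order Syndeticity," *Forum of Mathematics, Sigma*, 10.

Littlestone, N. (1988): "Learning Quickly When Irrelevant Attributes Abound," *Machine Learning*, 2, 285–318.

Loeb, P. A. (1975): "Conversion from Nonstandard to Standard Measure Spaces and Applications in Probability Theory," *Transactions of the AMS*, 211, 113–122.

Moore, J. T. (2013): "Amenability and Ramsey Theory," *Fundamenta Mathematicae*, 220, 263–280; theorem numbers follow arXiv:1106.3127.

Pęski, M. (n.d.): "Learning through Theories," working paper, University of Texas at Austin.

Pestov, V. G. (1998): "On Free Actions, Minimal Flows, and a Problem by Ellis," *Transactions of the AMS*, 350, 4149–4165.

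Reiher, C., V. Rödl, M. Sales, and M. Schacht (2025): "Relative Turán Densities of Ordered Graphs," arXiv:2501.06853.

Sauer, N. (1972): "On the Density of Families of Sets," *Journal of Combinatorial Theory (A)*, 13, 145–147.

Schneider, F. M., and A. Thom (2020): "The Liouville Property and Random Walks on Topological Groups," *Commentarii Mathematici Helvetici*, 95, 483–513.

Solecki, S. (2005): "Size of Subsets of Groups and Haar Null Sets," *Geometric and Functional Analysis*, 15, 246–273.

## APPENDIX A. PROOFS OF SECTION 5

A.1. **Standard tools.**

*Counting.* Let $\varphi(p)$ be the binary entropy of $p$ for $p\le\frac12$, and let $\varphi(p)=1$ otherwise. An $n$-element set has at most $2^{n\varphi(p)}$ subsets of size at most $pn$. The Sauer–Shelah Lemma (Sauer (1972)) bounds $|\mathcal M(T;A)|$ by the number of subsets of $A$ of size at most $\delta(\mathcal S(T);A)|A|$. Hence
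$$\delta(\mathcal S(T);A)\le\mathcal E(T;A)\le\varphi\big(\delta(\mathcal S(T);A)\big).\tag{A.1}$$

*Halving.* On a known finite set $A$, predict with the majority of the members of $\mathcal M(T;A)$ that agree with past observations. Each mistake eliminates at least half of them. So there are at most $|A|\,\mathcal E(T;A)$ mistakes when $\theta\in\mathcal M(T)$.

*Blocks.* Given non-empty finite sets $Q_1,Q_2,\dots$, list pairwise disjoint *blocks*: for $n=1,2,\dots$ in turn, list $n|Q_{n+1}|$ copies of $Q_n$. Call the result a *block process* for $(Q_n)$. The block in progress at period $t$ has size $o(t)$. Thus, if $\delta(\mathcal S(T);Q_n)\to0$, then (A.1) and halving on each block show that $T$ is learnable along the block process.

*Experts.* For every countable collection of rules, there is a rule $\pi$ such that, for each $\pi'$ in the collection,
$$U_t(\pi,\bar x,\theta)\ge U_t(\pi',\bar x,\theta)-o(1),\tag{A.2}$$
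uniformly in $\bar x$ and $\theta$. Indeed, divide time into epochs of lengths $1,2,3,\dots$. In epoch $i$, apply exponential weights to the first $i$ rules. The loss relative to any of them in that epoch is at most $\sqrt{(i/2)\ln i}$ (Cesa-Bianchi and Lugosi (2006), Theorem 2.2). These losses, the finitely many epochs before $\pi'$ enters, and the unfinished epoch add up to $o(t)$.

A.2. **Proof of Lemma 1.** We start with (b). Suppose that $U_t(\pi,\bar x,\theta)\ge1-\varepsilon$ for all $\theta\in\mathcal M(T)$. Consider the deterministic rule that makes the more likely prediction of $\pi$, with ties resolved in favor of $0$. It errs at most $2\varepsilon t$ times. The set of periods in which it errs determines $\theta$ on $A_t$. Hence $\mathcal E(T;A_t)\le\varphi(2\varepsilon)$, and (b) follows from (A.1).

One direction of (a) follows from (b), and the other from the block construction.

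For (c), take a largest $D\subseteq A_t$ in $\mathcal F$. Draw the outcomes on $D$ by independent fair coins, and set all other outcomes to $0$. The state always belongs to $\mathcal M(T_{\mathcal F})$, and any rule makes at least $|D|/2$ mistakes in expectation.

Part (d) follows from (A.2). □

A.3. **Proof of Lemma 2.** Let $\mathcal F$ be negligible, and let $s=\lim_k\limsup_n\delta(\mathcal F^k;B_n)$. Choose $n_1<n_2<\cdots$ and sets $D_k\subseteq B_{n_k}$ with $D_k\in\mathcal F^k$ and $|D_k|\ge(s-1/k)|B_{n_k}|$. Let $\mathcal F'$ consist of all subsets of copies of the sets $D_k$.

We show that $\mathcal F'$ is negligible. Given $\varepsilon>0$, find $A$ with $\delta(\mathcal F;A)\le\varepsilon$, and $k_0$ with $A\subseteq X_{k_0}$. Let $A'$ be a union of $N$ disjoint copies of $A$. For $k\ge k_0$, a copy of $D_k$ meets each copy of $A$ in a member of $\mathcal F$. It therefore occupies at most an $\varepsilon$-fraction of $A'$. For large $N$, the same is true of the finitely many sets $D_k$ with $k<k_0$. Thus $\delta(\mathcal F';A')\le\varepsilon$.

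By the hypothesis, $s\le\limsup_n\delta(\mathcal F';B_n)\le\alpha$. □

A.4. **Proof of Lemma 3.** Fix a non-principal ultrafilter $\mathcal U$ on the natural numbers, and let $\Omega$ be the ultraproduct of the sets $B_n$. A sequence $P_n\subseteq B_n$ defines an *internal* set $P\subseteq\Omega$. Put $\lambda(P)=\lim_{\mathcal U}|P_n|/|B_n|$. By Loeb (1975), $\lambda$ extends to a countably additive probability measure on the $\sigma$-algebra generated by the internal sets, and each measurable set differs from an internal one by a null set. We identify sets that differ by a null set.

For a family $\mathcal F$ and an internal set $P$, define
$$s_{\mathcal F}(P)=\lim_k\lim_{\mathcal U}\ \max\left\{\frac{|D|}{|B_n|}:D\subseteq P_n,\ D\in\mathcal F^k\right\}.$$
This quantity is monotone in $\mathcal F$ and in $P$, subadditive in $P$, and at most $\lambda(P)$. It is therefore well defined on measurable sets. The same properties show that the sets with $s_{\mathcal F}(P)=0$ are closed under countable unions. Hence there is a largest such set, which we denote by $N(\mathcal F)$. If $\mathcal F\subseteq\mathcal F'$, then $N(\mathcal F')\subseteq N(\mathcal F)$.

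*Step 1. If $\mathcal F$ is negligible, then $\lambda(N(\mathcal F))\ge\beta$.*

First, every internal $P$ has an internal subset $D$ such that $\lambda(D)\ge s_{\mathcal F}(P)$ and, for each $k$, $D_n\in\mathcal F^k$ for $\mathcal U$-almost all $n$. To see this, let $k(n)$ be the largest $k\le n$ for which $P_n$ has a subset in $\mathcal F^k$ of size at least $(s_{\mathcal F}(P)-1/k)|B_n|$. The value $k=1$ always qualifies. Let $D_n$ be such a subset for $k=k(n)$. By the definition of $s_{\mathcal F}$, we have $k(n)\to\infty$ along $\mathcal U$, which gives both properties.

Start with $P^0=\Omega$. Choose $D^i\subseteq P^i$ in this way, and let $P^{i+1}=P^i\setminus D^i$. Let $\mathcal H_r$ be the family of unions of $r$ members of $\mathcal F$. It is negligible, because $\delta(\mathcal H_r;A)\le r\,\delta(\mathcal F;A)$. A union of $r$ members of $\mathcal F^k$ belongs to $(\mathcal H_r)^k$. By Lemma 2,
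$$\sum_{i<r}s_{\mathcal F}(P^i)\le\lambda(D^0\cup\dots\cup D^{r-1})\le s_{\mathcal H_r}(\Omega)\le1-\beta.$$
Thus $\lambda(P^r)\ge\beta$ for all $r$, and $s_{\mathcal F}(P^r)\to0$. The set $\bigcap_rP^r$ has measure at least $\beta$ and is contained in $N(\mathcal F)$.

*Step 2. If $P=N(\mathcal F_1)\cap\dots\cap N(\mathcal F_r)$ is not null, then $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_r$ is negligible, and $\lambda(P)\ge\beta$.*

Represent $P$ by sets $P_n$. Since $\lambda(P)>0$ and $s_{\mathcal F_i}(P)=0$ for each $i$,
$$\delta(\mathcal F;P_n)=\max_i\delta(\mathcal F_i;P_n)\to0\quad\text{along }\mathcal U.$$
So $\mathcal F$ is negligible. Because $N(\mathcal F)\subseteq P$, Step 1 gives $\lambda(P)\ge\beta$.

*Step 3. The sequences.*

Let $\mathcal N$ be the collection of non-null countable intersections of sets $N(\mathcal F)$. By Step 2 and countable additivity, each member has measure at least $\beta$. Hence $\mathcal N$ is closed under intersections of decreasing sequences.

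Each member $N_0$ contains a minimal one. Indeed, choose members $N_0\supseteq N_1\supseteq\cdots$ so that $\lambda(N_i)$ is within $1/i$ of the infimum over the members contained in $N_{i-1}$, and take their intersection. Distinct minimal members are disjoint, since a non-null intersection of two members is a member. So the minimal members can be listed as $Z^1,\dots,Z^m$, with $m\le1/\beta$.

Represent $Z^j$ by sets $Z^j_n$. If $\mathcal F$ is negligible, then $N(\mathcal F)\in\mathcal N$ by Step 1. It contains some $Z^j$, and for this $j$,
$$\lim_k\lim_{\mathcal U}\delta(\mathcal F^k;Z^j_n)=0.$$
There are only countably many families of the form $\mathcal F^k$. We may therefore pass to one subsequence along which all $Z^j_n$ are non-empty and all the numbers $\delta(\mathcal F^k;Z^j_n)$ converge to their $\mathcal U$-limits. Each negligible family is served by one of the resulting $m$ sequences.

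*Step 4. The conflicting families.*

For each $j$, choose a finite intersection $Q^j\supseteq Z^j$ of sets $N(\mathcal F)$ with $\lambda(Q^j\setminus Z^j)<\beta/2$. Let $\mathcal F_j$ be the union of the families involved. It is negligible by Step 2. For $i\ne j$, the set $N(\mathcal F_i\cup\mathcal F_j)$ is contained in $Q^i\cap Q^j$, which has measure less than $\beta$. By Step 1, $\mathcal F_i\cup\mathcal F_j$ is not negligible. □

A.5. **Proof of Lemma 4.** Let the sequences be $(P^j_n)$, $j\le m$. If the $j$th sequence serves $\mathcal S(T)$, then $T$ is learnable along its block process. Hence $\kappa\le m$.

For a theory $T$, let $T^k$ be the theory whose states are those $\theta$ with $(\theta\circ g)|_{X_k}\in\mathcal M(T;X_k)$ for all $g\in G$. There are countably many such sets of states. Moreover,
$$\mathcal M(T)\subseteq\mathcal M(T^k)\quad\text{and}\quad\mathcal S(T^k)\subseteq\mathcal S(T)^k.\tag{A.3}$$
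The second inclusion holds because $T$ and $T^k$ allow the same configurations on each copy of $X_k$.

Let $Q_n$ be a disjoint union of $m$ parts of equal size, where the $j$th part is a disjoint union of copies of $P^j_n$. Let $\bar x^*$ be a block process for $(Q_n)$. For each $T^k$ and each $j$, consider the following rule. In the $j$th part of every block, it applies halving for $T^k$ to each copy of $P^j_n$. Elsewhere, it tosses a coin. Combine these countably many rules into $\pi^*$ as in (A.2).

Let $T$ be informative, and let the $j$th sequence serve $\mathcal S(T)$. Put $\delta_k=\limsup_n\delta(\mathcal S(T)^k;P^j_n)$. By (A.1)–(A.3), for each $k$,
$$u(\pi^*,\bar x^*,T)\ge\frac{1-\varphi(\delta_k)}m+\frac12\left(1-\frac1m\right).$$
Since $\delta_k\to0$, the result follows. □

A.6. **Proof of Corollary 2.** Fix $\bar x$ in the class. By Lemma 1 and by Lemma 2 with $\alpha=0$, the sequence $(A_t)$ serves every negligible family.

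For each $T^k$, consider the rule that applies halving for $T^k$ on $A_{2^i}$ during the periods $2^{i-1}<t\le2^i$. Let $\delta_k=\limsup_t\delta(\mathcal S(T)^k;A_t)$. The sizes of the sets $A_{2^i}$ used up to period $t$ add up to at most $4t$. By (A.1) and (A.3), the rule earns at least $1-4\varphi(\delta_k)$ under $T$. If $T$ is informative, then $\delta_k\to0$. It remains to combine these rules, over all $T^k$ and all processes in the class, as in (A.2). □

## APPENDIX B. PROOF OF THEOREM 2

Let $S_1,\dots,S_m$ be pairwise incompatible non-empty generic sets. If $S$ is $\varepsilon$-generic in a set, it is $\varepsilon$-generic in any disjoint union of copies of that set. So we can find disjoint sets $H_1,\dots,H_m$ of equal size such that $S_j$ is $\varepsilon$-generic in $H_j$. Their union has a generic subset of relative size at least $\rho$. This subset contains a copy of at most one $S_j$, so it occupies less than an $\varepsilon$-fraction of all but one of the $H_j$. Thus $\rho\le1/m+\varepsilon$ for every $\varepsilon>0$, and $m\le1/\rho$. From now on, let $m$ be as large as possible.

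Let $\mathcal F_j$ be the family of finite sets that contain no copy of $S_j$. It is negligible, because $S_j$ is generic. For $i\ne j$, the union $\mathcal F_i\cup\mathcal F_j$ contains all generic sets, so tightness implies that it is not negligible. By (5.1), $\kappa\ge m$.

For the converse, let $\mathcal G_j$ be the collection of generic sets that are compatible with $S_j$. By the maximality of $m$, every generic set belongs to some $\mathcal G_j$.

Any two sets $S,S'\in\mathcal G_j$ have copies in a common member of $\mathcal G_j$. Indeed, take a generic $W$ that contains copies of $S$ and $S_j$, and a generic $W'$ that contains copies of $S'$ and $S_j$. Both are incompatible with each $S_i$, $i\ne j$. By the maximality of $m$, they are compatible with each other. A generic set that contains copies of both is the required member.

Enumerate $\mathcal G_j$, and choose a member that contains copies of the first $n$ members. Let $P^j_n$ be a set in which it is $1/n$-generic.

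Let $\mathcal F$ be negligible. By tightness, $\mathcal F$ omits some generic set $S$, say $S\in\mathcal G_j$. If $S\subseteq X_k$, then no member of $\mathcal F^k$ contains a copy of $S$. Hence $\delta(\mathcal F^k;P^j_n)<1/n$ for all large $n$, and $(P^j_n)$ serves $\mathcal F$. By Lemma 4, $\kappa\le m$. The bound on the value follows from Theorem 1. □

## APPENDIX C. PROOFS OF SECTION 7

C.1. **Replacing distributions by sets.** For a distribution $w$ on $X$, let $\delta(\mathcal F;w)=\max_{D\in\mathcal F}w(D)$.

**Lemma 5.** *In a tuple language, for each distribution $w$ there is a non-empty finite set $A$ such that $\delta(\mathcal F;A)\le2\,d!\,\delta(\mathcal F;w)$ for all families $\mathcal F$.*

*Proof.* Fix any linear order on $B$, and divide the instances into $d!$ classes according to the relative order of their coordinates. Condition $w$ on a most likely class, and perturb the probabilities to make them rational. We obtain a distribution $w'\le2\,d!\,w$ with support $W$, where $w'(x)=m_x/q$ for positive integers $m_x$ and $q$. Let $e_x$ be the set of objects in $x$. The sets $e_x$, $x\in W$, are distinct and have $d$ elements each. Let $V$ be their union.

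For every $N$, there are disjoint $N$-element sets $C_b\subseteq B$, $b\in V$, such that each map that sends every $b$ into $C_b$ extends to an element of $\Gamma$. To construct them, start with $C_b=\{b\}$ and add one point at a time. The orbit of $b$ under the pointwise stabilizer of $\bigcup_{b'\ne b}C_{b'}$ is infinite, and adding a new point of this orbit to $C_b$ preserves the property.

Take $N=q^{|W|}$, and identify each $C_b$ with $(\mathbb Z/q\mathbb Z)^W$. An array $c=(c_{b,y})_{b\in V,\,y\in W}$ of residues then selects one point from each $C_b$. Let $\gamma_c\in\Gamma$ extend this selection. For $x\in W$, the instance $\gamma_cx$ depends only on the rows $b\in e_x$, and it determines both $x$ and these rows. Consider the constraints
$$\sum_{b\in e_x}c_{b,x}\in\{1,\dots,m_x\}\pmod q,\qquad x\in W.$$
Let $H_x$ be the set of instances $\gamma_cx$ for which the $x$th constraint holds. These sets are disjoint, and $|H_x|=m_xq^{d|W|-1}$. Let $A$ be their union.

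Draw $c$ uniformly from the arrays that satisfy all the constraints. The columns are independent. For $y\ne x$, the set $e_y$ has an element outside $e_x$, so the entries $(c_{b,y})_{b\in e_x}$ are jointly uniform. It follows that $\gamma_cx$ is uniform on $H_x$. Since $|H_x|$ is proportional to $w'(x)$, every $D\subseteq A$ in $\mathcal F$ satisfies
$$\frac{|D|}{|A|}=\sum_{x\in W}w'(x)\Pr(\gamma_cx\in D)=\mathbb E\,w'(\gamma_c^{-1}D)\le2\,d!\,\delta(\mathcal F;w).\qquad\square$$

C.2. **Colorings and absorbing sets.** Let $\Sigma$ be the compact space of all functions from the subsets of $X$ to $[0,1]$. Define $f:X\to\Sigma$ by $f(x)(E)=\mathbf 1_E(x)$. Let $K\subseteq\Sigma^X$ be the closed convex hull of the functions $f\circ\gamma$, $\gamma\in\Gamma$, in the product topology. The group $\Gamma$ acts continuously and affinely on $K$ by $z\mapsto z\circ\gamma^{-1}$.

**Lemma 6.** *If some $z\in K$ takes at most $m$ values, then $\tau\le m$.*

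*Proof.* Color the instances by their values under $z$. There is a net of distributions $\mu_\alpha$ on $\Gamma$ such that $(\mu_\alpha x)(E)\to z(x)(E)$ for all $x$ and $E$. If $x$ and $x'$ have the same color, the bounded net $\mu_\alpha x-\mu_\alpha x'$ tends to $0$ on every set $E$. Hence it tends to $0$ weakly in $\ell^1(X)$.

Fix a finite $A$. For each $\mu$, form the vector of differences $\mu x-\mu x'$, indexed by the pairs in $A$ of the same color. These vectors form a convex subset of a finite power of $\ell^1(X)$. Zero belongs to its weak closure, and therefore to its norm closure. □

By Zorn's Lemma, $K$ has a minimal non-empty, compact, convex, and invariant subset $K_0$. Fix an extreme point $z$ of $K_0$.

**Lemma 7.** *If an open set $O\subseteq\Sigma$ contains a value of $z$, then $E=z^{-1}(O)$ is absorbing.*

*Proof.* Let $z(x)\in O$. The open half-spaces that contain an extreme point of a compact convex set cut out a base of its neighborhoods in that set (Choquet (1969)). So there are a continuous linear functional $\ell$ and a number $a$ with
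$$z\in\{y\in K_0:\ell(y)>a\}\subseteq\{y\in K_0:y(x)\in O\}.$$
Let $a^*>a$ be the maximum of $\ell$ on $K_0$, and fix $\eta>0$.

By minimality, the orbit of each $y\in K_0$ has closed convex hull $K_0$. Hence $\sup_\gamma\ell(y\circ\gamma)=a^*$. By compactness, there are $\gamma_1,\dots,\gamma_r$ such that $\max_i\ell(y\circ\gamma_i)>a^*-\eta$ for all $y\in K_0$. By the minimax theorem, there is a distribution $\mu$ on these elements such that
$$\sum_\gamma\mu(\gamma)\,\ell(y\circ\gamma)\ge a^*-\eta\quad\text{for all }y\in K_0.$$
Markov's inequality gives $\mu\{\gamma:y(\gamma x)\notin O\}\le\eta/(a^*-a)$. Taking $y=z\circ\sigma^{-1}$, we obtain
$$(\mu x)(\sigma E)\ge1-\frac\eta{a^*-a}\quad\text{for all }\sigma\in\Gamma.$$
Since $\eta$ is arbitrary, $E$ is absorbing. □

C.3. **Proof of Theorem 3.** Let $\nu$ be the supremum of the numbers of pairwise disjoint absorbing sets. We show that $\tau\le\nu\le\kappa\le\tau$.

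Finitely many distinct values of $z$ have disjoint open neighborhoods. By Lemma 7, if $\nu$ is finite, then $z$ takes at most $\nu$ values. Lemma 6 gives $\tau\le\nu$.

Next, let $E_1,\dots,E_m$ be disjoint absorbing sets. Let $\mathcal F_i$ be the family of finite subsets of the sets $\gamma(X\setminus E_i)$, $\gamma\in\Gamma$. Since $E_i$ is absorbing, $\inf_w\delta(\mathcal F_i;w)=0$. By Lemma 5, $\mathcal F_i$ is negligible. For $i\ne j$ and any finite $A$, one of the sets $A\setminus E_i$ and $A\setminus E_j$ contains at least half of $A$. So the families conflict, and (5.1) gives $\nu\le\kappa$.

Finally, suppose that $\tau=m$ is finite. Take a coloring as in Definition 2, and choose an instance $x^j$ of each color $j$. Let $\mu_n$ be a distribution that works for the set $X_n\cup\{x^1,\dots,x^m\}$ and $\varepsilon=1/n$. Let $P^j_n$ be the set that Lemma 5 provides for $\mu_nx^j$.

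Let $\mathcal F$ be negligible, and fix $\eta>0$. Choose $A$ with $\delta(\mathcal F;A)\le\eta$, and $k$ with $A\subseteq X_k$. Some color $j$ occurs on at least $|A|/m$ elements of $A$. For $D\in\mathcal F^k$, we have $|D\cap\gamma A|\le\eta|A|$ for all $\gamma$. Averaging over $\mu_n$ with $n\ge k$,
$$\eta|A|\ge\sum_{x\in A}(\mu_nx)(D)\ge\frac{|A|}m\left((\mu_nx^j)(D)-\frac1n\right).$$
Hence $\limsup_n\delta(\mathcal F^k;P^j_n)\le2\,d!\,m\eta$. Some color $j$ arises for arbitrarily small $\eta$, and its sequence serves $\mathcal F$. By Lemma 4, $\kappa\le m$. □

C.4. **Proof of Corollary 3.** An amenable subgroup has a fixed point in $K$. This fixed point is constant on each orbit of the subgroup, so the first claim follows from Lemma 6 and Theorem 3. In particular, if $\Gamma$ is amenable, then every tuple language has $\kappa=1$.

For the converse, we use Moore (2013), Theorem 6.1. In our notation, it says that $\Gamma$ is amenable if the following holds: for every orbit $X$ of tuples of distinct objects, every finite $A\subseteq X$, and every $E\subseteq X$, there is $\mu$ with
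$$|(\mu x)(E)-(\mu x')(E)|\le\tfrac12\quad\text{for all }x,x'\in A.$$
If all tuple languages have $\kappa=1$, then they all have $\tau=1$ by Theorem 3, and this condition is satisfied. □
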